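# How many time points are needed for identification in the dynamic affiliation block model?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Becker and Holzmann (2018) identify the dynamic stochastic block model from two or three time points, under assumptions that include rank conditions on the edge distributions. These conditions fail in the affiliation case, which they leave open. We determine, up to logarithmic factors, the worst-case number of time points needed in this case, for $Q$ equally likely groups, edge distributions that are constant in time, and a fixed number $n\ge4$ of nodes. Such a parameter, if it can be identified from $n$ nodes at all, is identified from $2Q^n$ time points. For large $Q$ we construct parameters that are identified from $n$ nodes within the full nonparametric model, but need at least $c_n(Q/\log Q)^n$ time points. Their transition matrices are symmetric, positive definite, entrywise positive and arbitrarily close to the identity. For fixed $\delta\in(0,1)$ they can be chosen so that even $Q^\delta$ nodes need $Q^{(1-\delta)n-o(1)}$ time points. If $n$ is a small multiple of $\sqrt Q$, the lower bound is exponential in $\sqrt Q$.

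*Key words: affiliation model, dynamic stochastic block model, hidden Markov model, identifiability, lower bound*

## 1 Introduction

Stochastic block models describe a network through latent groups of nodes. Their identification from finitely many nodes was studied by Allman, Matias and Rhodes (2011), and more recently by Grzesik, Král' and Pikhurko (2023) and Jochmans (2024). In the dynamic version of Matias and Miele (2017), each node moves between the groups according to a Markov chain.

Becker and Holzmann (2018) give point identification results for the dynamic model. Their Theorem 1 uses nine nodes and two time points, and requires linearly independent edge distributions. Their Theorem 3 uses three time points. It requires an ergodic transition matrix of full rank, stable and distinct within-group distributions, and a rank condition on the conditional law of a subgraph. Neither theorem covers the affiliation model, in which the law of an edge depends only on whether its ends are in the same group. In their conclusions they observe that the counterexample of Matias and Miele for this model is not ergodic, and suggest that mild additional assumptions could give identification.

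This note shows what such an extension must cost. A network on $n$ nodes is a hidden Markov model with $Q^n$ states, and a classical dimension argument (Paz, 1971) shows that two time-homogeneous models of this size which agree on $2Q^n$ time points agree forever. That bound looks very wasteful here. The nodes move independently, the transition matrix has only $Q^2$ entries, and the law of one latent chain is fixed by two time points. We show that the exponent $n$ is nevertheless correct. This holds for reversible ergodic chains of full rank in which nodes rarely change group, and for parameters that are eventually identified against every competitor. The examples have many more groups than nodes.

The construction uses the parity gadgets of Cai, Fürer and Immerman (1992), arranged as a circuit as in Torán (2004). The parity expansion of the moments is of the kind used for homomorphism counts by Roberson (2022). The idea of reusing few variables in an expanding pattern that prevents cancellation comes from Razborov (2016). The operator description of the moments is related to that of Grohe, Rattan and Seppelt (2022).

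The closest quantitative results concern the Weisfeiler–Leman algorithm on graphs with $Q$ vertices. Grohe, Lichter, Neuen and Schweitzer (2023) show that dimension $k$ can need $\Omega(Q^{k/2})$ rounds. De Rezende et al. (2024) obtain $\Omega(Q^{k/(c+1)})$ rounds when the dimension is raised to $k+c-1$; see also Göös et al. (2025) for robust trade-offs in proof complexity. Large lower bounds for distinguishing graphs of bounded treewidth are given by Lichter and Vinall-Smeeth (2026) and in arXiv:2612.37711. The results on graphs compare two given structures by tree-like tests. Here the tests consist of a few synchronous trajectories, and one parameter has to be separated from all others. In our bound, enlarging the number of nodes to any constant leaves the exponent unchanged. None of these earlier results is used in the proofs.

Section 2 describes the model. Section 3 contains the upper bound, Theorem 1, and the main result, Theorem 2. The examples are constructed in Section 4. Section 5 concludes, and the proofs are collected in Section 6.

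We write $[Q]=\{1,\dots,Q\}$. For a matrix $M$, we denote its transpose by $M'$, its $m$-fold Kronecker power by $M^{\otimes m}$ and its Frobenius norm by $\|M\|$. Vectors are regarded as functions and are multiplied pointwise, and $\mathbf 1$ is the constant function.

## 2 The dynamic affiliation model

Let $Q\ge2$. The node states $(Z_i^t)_{t\in[T]}$, $i\in[n]$, are independent stationary Markov chains on $[Q]$ with a common ergodic transition matrix $\rho$ and stationary distribution $\pi$. Given all node states, the edge variables $X_{ij}^t$, $i<j$, $t\in[T]$, are independent, and $X^t_{ij}$ has law $\mu^t_{ql}=\mu^t_{lq}$ if $Z_i^t=q$ and $Z_j^t=l$. The $\mu^t_{ql}$ are arbitrary probability measures on a measurable space $\mathcal X$ of edge states, so binary, finitely weighted and general edges are all included. We call this model $\mathcal M(n,Q,T)$.

A parameter is *identified in* $\mathcal M(n,Q,T)$ if every parameter of this model with the same law of $(X^t_{ij})$ arises from it by a single permutation of $[Q]$. The competing parameter may have any ergodic transition matrix and any time-varying edge distributions.

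Fix two different distributions $\mu_{\rm in}$ and $\mu_{\rm out}$ on $\mathcal X$. A *balanced affiliation parameter* $\vartheta$ consists of an ergodic doubly stochastic matrix $\rho$ and the edge distributions
$$\mu^t_{qq}=\mu_{\rm in},\qquad \mu^t_{ql}=\mu_{\rm out}\quad(q\ne l).$$
Thus $\pi$ is uniform, and $\vartheta$ belongs to $\mathcal M(n,Q,T)$ for all $n$ and $T$. Let $T_n(\vartheta)$ be the least $T$ such that $\vartheta$ is identified in $\mathcal M(n,Q,T)$, with $T_n(\vartheta)=\infty$ if there is none. We study
$$H(n,Q)=\sup\{T_n(\vartheta):\ \vartheta\text{ is a balanced affiliation parameter with }T_n(\vartheta)<\infty\}.$$

## 3 Identification

### 3.1 An upper bound

**Theorem 1.** *Let $n\ge4$. If a balanced affiliation parameter is identified in $\mathcal M(n,Q,T)$ for some $T$, then it is identified in $\mathcal M(n,Q,T)$ for every $T\ge2Q^n$.*

Moments on four nodes force every competitor to be a balanced affiliation parameter itself. The theorem then follows from the classical dimension argument.

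### 3.2 A nearly matching lower bound

**Theorem 2.** *Let $4\le n\le N$ and $\tau\ge64$ be integers, let $\varepsilon>0$, and suppose that*
$$Q\ge2^{20}\,nN\,\tau\log_2\tau. \tag{1}$$
*Then there is a balanced affiliation parameter $\vartheta$ whose transition matrix is symmetric and positive definite, has positive entries and has diagonal entries larger than $1-\varepsilon$, such that*

- *a. $\vartheta$ is identified in $\mathcal M(n,Q,T)$ for $T\ge2Q^n$;*
- *b. $\vartheta$ is not identified in $\mathcal M(N,Q,T)$ for $T<\tau^n$;*
- *c. $\vartheta$ is identified in $\mathcal M(N_0,Q,3)$ for some finite $N_0$.*

*The competitor in b. can be taken to be a balanced affiliation parameter whose transition matrix has the same four properties.*

The argument runs as follows. The groups are the local solutions of parity equations arranged in $n$ levels, and the competitor is obtained by changing one sign. A moment can detect this change only by adding up the equations over time, while holding at most one variable for each node. We arrange the equations so that passing through one level forces $\tau$ passes through a substantial part of the level below. This gives b. For a., we show that $m$ nodes give access to the first $m$ levels, and that access to all levels excludes every competitor.

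**Corollary 3.** *For every $n\ge4$ there is $c_n>0$ such that the following hold.*

- *(i) For all large $Q$,*
$$c_n\Big(\frac{Q}{\log Q}\Big)^n\le H(n,Q)\le2Q^n.$$
- *(ii) For fixed $\delta\in(0,1)$ and all large $Q$ there is a balanced affiliation parameter with $T_n(\vartheta)<\infty$ and $T_{\lfloor Q^\delta\rfloor}(\vartheta)\ge c_n(Q^{1-\delta}/\log Q)^n$.*

*Moreover, if $n=\lfloor2^{-15}\sqrt Q\rfloor\ge4$, then $H(n,Q)\ge64^n$.*

For (i) and (ii), take $N=n$ and $N=\lfloor Q^\delta\rfloor$ respectively, and $\tau=\lfloor Q/(2^{20}nN\log_2Q)\rfloor$. For the last statement take $N=n$ and $\tau=64$.

**Remark 1** (*Comparison with the known sufficient conditions*). The examples keep all assumptions of Becker and Holzmann (2018, Theorem 3) on the transition matrix, as well as stability of the edge distributions over time. They give up the distinctness and rank conditions on the edge distributions. The long delay is not due to slow mixing or to label switching. The transition matrix lies arbitrarily close to that of a chain which redraws its group uniformly with a fixed probability, and by c. the labels can be aligned from three time points of a large enough network. $\diamond$

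**Remark 2** (*Each additional node matters*). For fixed $n\ge4$ and large $Q$, the choice in Corollary 3(i) gives $\tau^n>2Q^{n-1}$. By Lemma 7 below, $\vartheta$ and its competitor then have the same law on $n-1$ nodes for every $T$. So $n$ nodes identify $\vartheta$, while $n-1$ nodes never do. $\diamond$

**Remark 3** (*Replicated networks*). The laws in b. are exactly equal. No number of independent replicates of the network can separate the two parameters. The same applies to moment equations and expected composite likelihoods built from sets of at most $N$ nodes and windows shorter than $\tau^n$. $\diamond$

## 4 Construction of the transition matrices

Throughout this section let
$$L=8\tau,\qquad r=\lceil24N\log_2L\rceil,\qquad K=512\,r.$$

### 4.1 A system of parity equations

A set $D\subset[K]\times[L]$ has a *break* at $(k,j)$, where $j<L$, if it contains exactly one of $(k,j)$ and $(k,j+1)$.

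**Lemma 4.** *There is a map $w:[K]\times[L]\to[K]$ such that, for every $D$ with $r\le|D|\le2r$ and at most $2N$ breaks, at least $r/2$ elements of $[K]$ have exactly one preimage in $D$.*

Fix such a map. We use $\pm1$-valued variables $v_0$ and $v_{i,k,j}$, where $i\in[n]$, $k\in[K]$ and $j\in[L]$. The index $i$ is the *level*. We put $v_{i,k,0}=v_0$, except that $v_{n,k,0}=v_{n,k-1,L}$ for $k\ge2$. For $b\in\{+1,-1\}$ consider the equations
$$
\begin{aligned}
g_{1,k,j}&:\quad v_{1,k,j-1}\,v_{1,k,j}=1,\\
g_{i,k,j}&:\quad v_{i,k,j-1}\,v_{i,k,j}\,v_{i-1,w(k,j),L}=1\qquad(2\le i\le n),\\
g_*&:\quad v_0\,v_{n,K,L}=b,\\
o_+&:\quad v_0=1,\qquad\qquad o_-:\quad v_0=-1.
\end{aligned}
$$
Each level below $n$ consists of $K$ chains of length $L$, and level $n$ is a single chain of length $KL$. We call $v_{i-1,w(k,j),L}$ the *input* of $g_{i,k,j}$. The equations will only be solved one at a time, so they need not be jointly satisfiable.

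For an equation $g$, let $V(g)$ be its set of variables, $b_g$ its right-hand side, and $\Omega_g\subset\{\pm1\}^{V(g)}$ its set of solutions. The groups of the block model are the pairs $(g,s)$ with $s\in\Omega_g$. Since $r\le64N\log_2\tau$, their number is
$$(4n-2)KL+4\le 2^{14}nr\tau\le Q$$
by (1). We add equations with $V(g)=\emptyset$ and $b_g=1$, each of which contributes one group, until there are exactly $Q$ groups.

### 4.2 Transition probabilities

For $(g,s)\ne(h,u)$ define
$$\rho_b\big((g,s),(h,u)\big)=c(g,h)+1\{g\ne h\}\sum_{v\in V(g)\cap V(h)}c_v(g,h)\,s(v)u(v), \tag{2}$$
and choose the diagonal so that the rows sum to one. The real coefficients $c(g,h)$ and $c_v(g,h)$ are symmetric in $g,h$ and are the same for both values of $b$. They satisfy $c_{v_0}(g,o_+)=c_{v_0}(g,o_-)$ for $g\notin\{o_+,o_-\}$, and are otherwise free.

If $|V(h)|\ge2$, then $\sum_{u\in\Omega_h}u(v)=0$ for all $v\in V(h)$. Together with the constraint on $c_{v_0}$, this shows that the diagonal entry at $(g,s)$ is a number $a_g$ that depends neither on $s$ nor on $b$. When $\rho_+$ is positive definite, let $d$ be the vector of diagonal entries of the matrix logarithm $\log\rho_+$.

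**Lemma 5.** *The coefficients can be chosen so that the following hold.*

- *(i) Both $\rho_+$ and $\rho_-$ have positive entries, and diagonal entries larger than $\max(1-\varepsilon,1/2)$. Their eigenvalues on $\mathbf 1^\perp$ lie in an interval $[\lambda_-,\lambda_+]$ with*
$$0<\lambda_+^2<\lambda_-\le\lambda_+<1. \tag{3}$$
- *(ii) All $c_v(g,h)$ are nonzero, and the $a_g$ are pairwise distinct.*
- *(iii) $d(g,s)\ne d(h,u)$ if $g\ne h$, and also if $g=h$ is an equation of level two and $s,u$ differ at its input.*

Fix such a choice. The parameter $\vartheta$ of Theorem 2 has transition matrix $\rho_+$, and its competitor has transition matrix $\rho_-$.

## 5 Concluding remarks

For a fixed number $n\ge4$ of nodes, the worst-case number of time points in the balanced affiliation model is $Q^{n-o(1)}$. Ergodicity, full rank, reversibility and persistence of the latent chain do not lower this exponent. A theorem with a short observation period therefore needs either many nodes or an assumption of a different kind.

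The examples are specially designed and need very large $Q$; we have not optimized the constants. They say nothing about typical parameters, and they give no lower bound when the nodes outnumber the groups. We do not know whether the factor $(\log Q)^{-n}$ in Corollary 3(i) can be removed, or whether $\sup_nH(n,Q)$ grows at least exponentially in $Q$.

## 6 Proofs

### 6.1 Proof of Theorem 1

Put $Y^t_{ij}=1\{Z^t_i=Z^t_j\}$. The following moment argument is in the spirit of Allman et al. (2011, Section 3.2), but it allows competitors outside the affiliation class.

**Lemma 6.** *Let $n\ge4$. A parameter of $\mathcal M(n,Q,T)$ with the same law as a balanced affiliation parameter is itself a balanced affiliation parameter, with the same $\mu_{\rm in}$ and $\mu_{\rm out}$. For any number of nodes, two balanced affiliation parameters give the same law of $(X^t_{ij})$ if and only if they give the same law of $(Y^t_{ij})$.*

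*Proof.* Fix $t$ and a measurable set $A$. Put $\alpha=\mu_{\rm in}(A)$, $\beta=\mu_{\rm out}(A)$, $\lambda=(\alpha-\beta)/Q$ and $\xi_{ij}=1\{X^t_{ij}\in A\}-\beta-\lambda$. Mark the competitor by a tilde. We regard
$$k(q,l)=\tilde\mu^t_{ql}(A)-\beta-\lambda$$
as the kernel of a self-adjoint operator on $L^2(\tilde\pi)$. For the true parameter the corresponding kernel is $\lambda(Q\,1\{q=l\}-1)$, which acts as $\lambda$ times the projection onto the centred functions.

Since $\mathbb E\,\xi_{12}\xi_{13}=0$, the operator $k$ annihilates the constants. Let $\eta_1,\dots,\eta_{Q-1}$ be its other eigenvalues. The moments of the triangle and of the four-cycle give $\sum_a\eta_a^3=(Q-1)\lambda^3$ and $\sum_a\eta_a^4=(Q-1)\lambda^4$. Hence
$$0=\sum_a(3\eta_a^4-4\lambda\eta_a^3+\lambda^4)=\sum_a(\eta_a-\lambda)^2\big(2\eta_a^2+(\eta_a+\lambda)^2\big).$$
So all $\eta_a$ equal $\lambda$, that is,
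$$k(q,l)=\lambda\big(1\{q=l\}/\tilde\pi_q-1\big). \tag{4}$$
The square of this operator is $\lambda k$. Therefore
$$\mathbb E\,\xi_{12}\xi_{13}\xi_{23}\xi_{14}\xi_{24}=\lambda^2\sum_{q,l}\tilde\pi_q\tilde\pi_l\,k(q,l)^3=\lambda^5\Big(\sum_q\tilde\pi_q^{-1}-3Q+2\Big).$$
Choosing $A$ with $\lambda\ne0$ gives $\sum_q\tilde\pi_q^{-1}=Q^2$, so $\tilde\pi$ is uniform by the Cauchy–Schwarz inequality. Now (4), applied to all $A$ and $t$, proves the first assertion.

The conditional law of $X$ given $Z$ depends only on $Y$. Conversely, if $\alpha\ne\beta$, every product of distinct variables $(1\{X^t_{ij}\in A\}-\beta)/(\alpha-\beta)$ has the same mean as the corresponding product of the $Y^t_{ij}$. This proves the second assertion. $\square$

For $m\ge2$, equip the real functions on $[Q]^m$ with the inner product of the uniform distribution. Given a doubly stochastic $\rho$, let $R=\rho^{\otimes m}$, and let $E_{ij}$ be multiplication by $1\{z_i=z_j\}$. If $M_1,\dots,M_T$ are products of the $E_{ij}$, then
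$$\langle\mathbf 1,M_1RM_2\cdots RM_T\mathbf 1\rangle \tag{5}$$
is the corresponding mixed moment of the $Y^t_{ij}$. These moments determine the law of $Y$.

By a *polynomial* $P$ we mean a real polynomial in the noncommuting letters $R$ and $E_{ij}$. We write $P$ also for its value at $\rho$, and $\tilde P$ for its value at a second doubly stochastic matrix $\tilde\rho$.

**Lemma 7.** *If $\rho$ and $\tilde\rho$ give the same law of $Y$ on $m$ nodes and $2Q^m$ time points, then*
$$\langle\mathbf 1,P\mathbf 1\rangle=\langle\mathbf 1,\tilde P\mathbf 1\rangle\quad\text{for every polynomial }P. \tag{6}$$
*In particular, the laws on $m$ nodes agree for every $T$.*

*Proof.* Let $\mathcal U_k$ be the span of the pairs $(P\mathbf 1,\tilde P\mathbf 1)$, where $P$ runs through the words with at most $k$ letters $R$. These spaces increase, and $\mathcal U_{k+1}$ arises from $\mathcal U_k+(R\oplus\tilde R)\mathcal U_k$ by closing under the $E_{ij}\oplus E_{ij}$. So the sequence is constant as soon as two consecutive terms agree. It starts in dimension at least one, inside a space of dimension $2Q^m$, and is therefore constant from $k=2Q^m-1$ on. By assumption, the difference of the means of the two components vanishes on $\mathcal U_{2Q^m-1}$. $\square$

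*Proof of Theorem 1.* Consider a competitor with the same law on $T\ge2Q^n$ time points. By Lemma 6 it is a balanced affiliation parameter, and by Lemma 7 its law agrees with the true one for every number of time points. By assumption it is then a relabelling of the true parameter. $\square$

### 6.2 Proofs of Lemmas 4 and 5

*Proof of Lemma 4.* Choose the values of $w$ independently and uniformly. Fix $D$ with $r\le|D|\le2r$, and reveal the values on $D$ one by one. Each repeats an earlier value with conditional probability at most $2r/K=2^{-8}$. So the probability of at least $|D|/4$ repeats is at most $2^{|D|}2^{-2|D|}\le2^{-r}$. If there are fewer repeats, then at least $|D|/2$ values occur exactly once.

It remains to count the sets $D$. A maximal run of $D$ within a row $\{k\}\times[L]$ is either the whole row or has a break at one of its ends. In lexicographic order, $D$ is thus a union of at most $p=2N+2r/L$ intervals. It is determined by at most $2p$ of the $KL+1$ possible interval ends. The number of such sets is at most
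$$\Big(\frac{e(KL+1)}{2p}\Big)^{2p}\le(349L^2)^{2p}\le L^{6p},$$
where we used $2p\ge4r/L$ and $L\ge512$. Finally,
$$6p\log_2L=12N\log_2L+12r\,\frac{\log_2L}{L}\le\frac r2+\frac r4.$$
The total failure probability is therefore at most $2^{-r/4}<1$. $\square$

Let $1_g$ be the indicator of the groups belonging to the equation $g$. For $v\in V(g)$, let $\varphi_{g,v}$ be the function that equals $s(v)$ at $(g,s)$ and vanishes at the groups of all other equations. The following functions form an orthogonal basis of $\mathbb R^Q$: all $1_g$, one $\varphi_{g,v}$ for each equation with two variables, and all three $\varphi_{g,v}$ for each equation with three variables.

*Proof of Lemma 5.* Let $0<\gamma<\min(\varepsilon,1/2)$. If all $c(g,h)$ equal $\gamma/Q$ and all $c_v(g,h)$ vanish, then $\rho_\pm=(1-\gamma)I+\gamma\mathbf 1\mathbf 1'/Q$. So (i) holds in a neighbourhood of this point.

The coefficient vectors for which $\rho_+$ is positive definite form an open convex set. It contains the point just considered and the origin, and $d$ is real analytic on it. An analytic function on this set that is not identically zero vanishes only on a null set. It is thus enough to satisfy each single inequality in (ii) and (iii) at some point of the set. At that point $\rho_+$ need not have nonnegative entries. The inequalities $c_v(g,h)\ne0$ are clear.

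Let $g\ne h$. Choose a third equation $g_0$, put $c(g,g_0)=\zeta$, and let all other coefficients vanish. Then $a_h=1$ and $d(h,u)=0$, whereas $a_g=1-\zeta|\Omega_{g_0}|$ and $d(g,s)=-\zeta|\Omega_{g_0}|+O(\zeta^2)$. This settles (ii) and the first case of (iii).

Now let $g$ have level two and input $v=v_{1,k,L}$. Give the value $\zeta$ to
$$c_v(g,g_{1,k,L}),\qquad c_{v_{1,k,j}}(g_{1,k,j},g_{1,k,j+1})\ \ (j<L),\qquad c_{v_0}(g_{1,k,1},o_\pm),\qquad c(g,o_+),$$
and let all other coefficients vanish. Write $\rho_+=I+\zeta M$ and $\varphi_j=\varphi_{g_{1,k,j},v_{1,k,j}}$. In the above basis, the nonzero off-diagonal entries of $M$ form the path
$$\varphi_{g,v},\ \varphi_L,\ \dots,\ \varphi_1,\ 1_{o_+},\ 1_g$$
together with one further edge from $\varphi_1$ to $1_{o_-}$. Hence $1_g'M^{L+2}\varphi_{g,v}\ne0$.

The indicator of the group $(g,s)$ is $\frac14\big(1_g+\sum_{x\in V(g)}s(x)\varphi_{g,x}\big)$. So the diagonal entry of $M^{L+2}$ at $(g,s)$ is a constant plus $\frac18s(v)\,1_g'M^{L+2}\varphi_{g,v}$. If $s(v)\ne u(v)$, the power series of $d(g,s)-d(g,u)$ in $\zeta$ therefore has a nonzero coefficient of order $L+2$. $\square$

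### 6.3 Proof of Theorem 2 b.

We first record two consequences of (2), valid for both signs. If $v_0\in V(h)$ and $h\notin\{o_+,o_-\}$, then
$$1_h\cdot(\rho_b1_{o_+})=c(h,o_+)\,1_h+c_{v_0}(h,o_+)\,\varphi_{h,v_0}. \tag{7}$$
If $g\ne h$, $|V(g)|\ge2$ and $v\in V(g)\cap V(h)$, then
$$1_h\cdot(\rho_b\varphi_{g,v})=|\Omega_g|\,c_v(g,h)\,\varphi_{h,v}. \tag{8}$$
For $|V(g)|=3$, identity (8) follows from orthogonality of the three functions $\varphi_{g,x}$. For $|V(g)|=2$ it holds because no other equation contains both variables of $g$.

**Lemma 8.** *If a bijection $\sigma$ between the sets of groups carries $\rho_+$ to $\rho_b$, then $b=+1$ and $\sigma$ is the identity.*

*Proof.* Since the $a_g$ are distinct, $\sigma$ preserves every $1_g$. By (7) it preserves every $\varphi_{h,v_0}$. Go through the equations $g=g_{i,k,j}$ in lexicographic order. The function $\varphi_{g,v_{i,k,j}}$ is the product of the functions $\varphi_{g,x}$ for the other variables $x$ of $g$, and these have been treated before. So it is preserved, and by (8) so is $\varphi_{h,v_{i,k,j}}$ for every $h$ that contains $v_{i,k,j}$.

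Thus all $\varphi_{h,v}$ are preserved. The product of the two such functions of $g_*$ is $1_{g_*}$ in one model and $b\,1_{g_*}$ in the other. Hence $b=+1$. Since the preserved functions separate the groups, $\sigma$ is the identity. $\square$

For a set $S$ of equations, let $\partial S$ be the set of variables that occur in an odd number of its members. Then $\partial(S\triangle\tilde S)=\partial S\,\triangle\,\partial\tilde S$.

**Lemma 9.** *If $\rho_+$ and $\rho_-$ give different laws of $Y$ on $N$ nodes and $T$ time points, then there are sets of equations $S_0=\emptyset,S_1,\dots,S_T$ with*
$$|\partial S_t|\le N,\qquad|S_t\triangle S_{t-1}|\le N\quad(t\in[T]),\qquad\partial S_T=\emptyset,\qquad g_*\in S_T. \tag{9}$$

*Proof.* Introduce a blank symbol $\circ$ with $s(\circ)=1$ for all $s$. For $s,u\in\Omega_g$, the indicator $1\{s=u\}$ equals $\frac14(1+\sum_vs(v)u(v))$ if $|V(g)|=3$. It equals $\frac12(1+s(v)u(v))$, for either variable $v$, if $|V(g)|=2$. Therefore all entries of $\rho_b$, including the diagonal ones, can be written as
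$$\rho_b\big((g,s),(h,u)\big)=\sum_{x\in(V(g)\cap V(h))\cup\{\circ\}}\gamma_x(g,h)\,s(x)u(x), \tag{10}$$
with coefficients $\gamma_x(g,h)$ that do not depend on $b$.

A moment (5) is the probability that, for given partitions $\mathcal P_1,\dots,\mathcal P_T$ of $[N]$, each vector $Z^t$ is constant on the blocks of $\mathcal P_t$. It equals $Q^{-N}$ times the sum, over all assignments of a group $(g_B,s_B)$ to each block $B$ at each time, of the product of the $N(T-1)$ transition probabilities.

Insert (10) and expand. This attaches a symbol $x_i^t$ to the step of node $i$ from $t$ to $t+1$. Put $x_i^0=x_i^T=\circ$. Fix the equations $g_B$ and the symbols, and sum over the $s_B$. The resulting term is a factor independent of $b$, times
$$\prod_{t=1}^T\ \prod_{B\in\mathcal P_t}\ \sum_{s\in\Omega_{g_B}}\ \prod_{v\in O_B}s(v).$$
Here $O_B\subset V(g_B)$ is the set of variables that occur an odd number of times in the list $(x_i^{t-1},x_i^t)_{i\in B}$. The inner sum equals $|\Omega_{g_B}|$ if $O_B=\emptyset$. It equals $b_{g_B}|\Omega_{g_B}|$ if $O_B=V(g_B)\ne\emptyset$, in which case we call $B$ *active*. In all other cases it vanishes.

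If the laws differ, some nonzero term depends on $b$. For this term, let $S_t$ consist of the equations that are assigned to an odd number of active blocks at times up to $t$. Dependence on $b$ means that $g_*\in S_T$. At most $N$ blocks occur at each time, so $|S_t\triangle S_{t-1}|\le N$. Finally, $\partial S_t$ is the symmetric difference of all $O_B$ up to time $t$. This telescopes to the set of variables that occur an odd number of times among $x_1^t,\dots,x_N^t$, which gives the other two conditions. $\square$

**Lemma 10.** *Every sequence $S_0=\emptyset,S_1,\dots,S_T$ satisfying (9) has $T\ge\tau^n$.*

*Proof.* For $0\le t\le t'\le T$ let
$$D_i(t,t')=\{(k,j):g_{i,k,j}\in S_t\triangle S_{t'}\}.$$
The set $\partial(S_t\triangle S_{t'})$ has at most $2N$ elements. For $1\le j<L$, the variable $v_{i,k,j}$ occurs only in $g_{i,k,j}$ and $g_{i,k,j+1}$. So $D_i(t,t')$ has at most $2N$ breaks. We claim that, for $i\ge2$,
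$$r\le|D_i(t,t')|\le2r\quad\Longrightarrow\quad|D_{i-1}(t,t')|\ge2r\tau. \tag{11}$$

By Lemma 4, at least $r/2$ values $k$ have exactly one preimage in $D_i(t,t')$. For at least $r/2-2N\ge r/4$ of them, none of $v_{i-1,k,1},\dots,v_{i-1,k,L}$ lies in $\partial(S_t\triangle S_{t'})$. Take such a $k$. The variable $v_{i-1,k,L}$ occurs in exactly one equation of level $i$ in $S_t\triangle S_{t'}$, and its only occurrence outside level $i$ is in $g_{i-1,k,L}$. Hence $(k,L)\in D_{i-1}(t,t')$. This set has no break in row $k$, so it contains the whole row. Thus $|D_{i-1}(t,t')|\ge rL/4=2r\tau$, which is (11).

Next we show by induction on $i$ that
$$|D_i(t,t')|\ge2r\tau\quad\Longrightarrow\quad t'-t\ge\tau^i. \tag{12}$$
For $i=1$ this holds because at most $N\le r$ equations change in each step. Let $i\ge2$. Put $t_0=t$, and let $t_{a+1}$ be the first time in $(t_a,t']$ with $|D_i(t_a,t_{a+1})|\ge r$. By minimality, $|D_i(t_a,t_{a+1})|\le r+N\le2r$. If $t_a$ exists and $a<\tau$, then $|D_i(t_a,t')|\ge2r\tau-2ra\ge r$, so $t_{a+1}$ exists as well. We obtain $\tau$ consecutive intervals. By (11) and the induction hypothesis, each has length at least $\tau^{i-1}$. This proves (12).

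Each variable of level $n$ occurs in exactly two consecutive members of the chain $g_{n,1,1},\dots,g_{n,K,L},g_*$, and nowhere else. Since $g_*\in S_T$ and $\partial S_T=\emptyset$, the whole chain lies in $S_T$. Thus $|D_n(0,T)|=KL\ge2r\tau$, and (12) applies. $\square$

By Lemmas 9, 10 and 6, the matrices $\rho_+$ and $\rho_-$ give the same law of the edge variables on $N$ nodes whenever $T<\tau^n$. By Lemma 8 they are not relabellings of each other. Together with Lemma 5(i), this proves b. and the statements about the transition matrices. $\square$

### 6.4 Proof of Theorem 2 a.

We first derive a general criterion. Let $\rho$ be a symmetric stochastic matrix whose eigenvalues on $\mathbf 1^\perp$ lie in an interval satisfying (3), and let $d$ be the diagonal of $\log\rho$. For $m\ge2$ and $f\in\mathbb R^Q$ put
$$(\Delta f)(z_1,\dots,z_m)=f(z_1)\,1\{z_1=\dots=z_m\},\qquad E=\prod_{i<j}E_{ij}.$$
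The *compression* of an operator $P$ is the $Q\times Q$ matrix $[P]$ defined by $EP\Delta f=\Delta([P]f)$. Let
$$\mathcal A_m=\{f\in\mathbb R^Q:\ \Delta f=P\mathbf 1\text{ for some polynomial }P\text{ on }m\text{ nodes}\}.$$
This linear space contains $\mathbf 1$, because $E\mathbf 1=\Delta\mathbf 1$. It is invariant under $[P]$ for every polynomial $P$.

**Lemma 11.** *Let $\tilde\rho$ be a doubly stochastic matrix whose eigenvalues on $\mathbf 1^\perp$ have moduli in $[\lambda_-,\lambda_+]$.*

- *(i) For $m\ge2$ there is a polynomial with $[P]=\rho$ and $[\tilde P]=\tilde\rho$.*
- *(ii) For $m\ge3$ and $\psi\in\mathcal A_{m-1}$ there is a polynomial such that $[P]=\operatorname{diag}(\psi)$ and $[\tilde P]$ is diagonal.*

*Proof.* As in Hoeffding (1948), split the functions on $[Q]^m$ into the constants, the sums $\sum_jf_j(z_j)$ with centred $f_j$, and the orthogonal complement of these two spaces. All three spaces are invariant under $R$ and $\tilde R$. On them, the moduli of the eigenvalues are respectively equal to $1$, contained in $[\lambda_-,\lambda_+]$, and at most $\lambda_+^2$. These ranges are disjoint by (3). By Hermite interpolation, the projections $\Pi_0$ and $\Pi_1$ onto the first two spaces are real polynomials in $R$, and the same polynomials in $\tilde R$. Likewise, one polynomial gives the inverses of both $R$ and $\tilde R$.

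If $\bar f$ denotes the mean of $f$, then
$$\Pi_0\Delta f=Q^{1-m}\bar f,\qquad\Pi_1\Delta f=Q^{1-m}\sum_j\big(f(z_j)-\bar f\big).$$
So $P=Q^{m-1}(\Pi_0+R\Pi_1/m)$ proves (i).

For (ii), let $E^-$ be multiplication by $1\{z_1=\dots=z_{m-1}\}$. Let $f$ be centred and put $F=\sum_jf(z_j)$. The conditional mean of $E^-F$ given $z_j$ is $Q^{2-m}(m-1)f(z_j)$ for $j<m$, and $Q^{2-m}f(z_m)$ for $j=m$. Hence
$$Q^{m-2}\,\Pi_1E^-F=(m-1)F-(m-2)f(z_m).$$
It follows that the polynomial
$$G=Q^{m-1}\Big(\Pi_0+\frac1{m-2}\big((m-1)I-Q^{m-2}\Pi_1E^-\big)\Pi_1\Big)$$
satisfies $(G\Delta f)(z)=f(z_m)$ for every $f$, in both models.

Choose a polynomial $P_0$ on $m-1$ nodes with $P_0\mathbf 1=\Delta\psi$. Since $R\mathbf 1=\mathbf 1$, we may append letters $R$ on the right until all words of $P_0$ contain the same number $k$ of them. Evaluated on $m$ nodes, this polynomial acts as $P_0\otimes\rho^k$. Thus $P=P_0R^{-k}G$ maps $\Delta f$ to $(P_0\mathbf 1)\otimes f$. In the same way, $\tilde P$ maps $\Delta f$ to $(\tilde P_0\mathbf 1)\otimes f$. Applying $E$ gives (ii). $\square$

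Taking $\tilde\rho=\rho$ yields the first and the last of the inclusions
$$\rho\mathcal A_m\subset\mathcal A_m,\qquad d\cdot\mathcal A_m\subset\mathcal A_m\quad(m\ge2),\qquad\qquad\mathcal A_{m-1}\cdot\mathcal A_m\subset\mathcal A_m\quad(m\ge3). \tag{13}$$
For the second, note that $\log R=\sum_jI\otimes\dots\otimes\log\rho\otimes\dots\otimes I$ is a polynomial in $R$, and that its compression is $m\operatorname{diag}(d)$. The last inclusion implies $\mathcal A_{m-1}\subset\mathcal A_m$.

**Lemma 12.** *Let $n\ge3$. Suppose that $\mathcal A_n=\mathbb R^Q$, and that $\mathcal A_{n-1}$ contains a vector $\psi$ in which no value occurs more than twice. Then every doubly stochastic $\tilde\rho$ that satisfies (6) on $n$ nodes is a relabelling of $\rho$.*

*Proof. Step 1: the compressions are simultaneously similar.* For each unit vector $e_q$ choose a polynomial $P_q$ with $P_q\mathbf 1=\Delta e_q$. We may assume that $P_q$ has $E$ as a left factor. Let $P_q^*$ be the polynomial with all words reversed. At the symmetric matrix $\rho$ it is the adjoint of $P_q$.

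Define the columns $u_q$ of a matrix $U$ and the rows $w_l$ of a matrix $W$ by
$$\tilde P_q\mathbf 1=\Delta u_q,\qquad\langle\mathbf 1,\tilde P_l^*\Delta f\rangle=Q^{-n}w_lf.$$
Applying (6) to $P_l^*PP_q$ gives $[P]=W[\tilde P]U$. The choice $P=I$ shows that $W=U^{-1}$. Applying (6) to $P_l^*E$ gives $W\mathbf 1=\mathbf 1$. Thus
$$[\tilde P]=U[P]U^{-1}\ \text{ for all polynomials }P,\qquad U\mathbf 1=\mathbf 1. \tag{14}$$

*Step 2: $\tilde\rho$ is invertible.* Let $\Gamma$ be the spectral projection of $\tilde\rho$ for its nonzero eigenvalues. Then $\Gamma^{\otimes n}$ is the corresponding projection of $\tilde R$. Since $R$ is invertible, Hermite interpolation gives a univariate polynomial $p$ with $p(R)=I$ and $p(\tilde R)=\Gamma^{\otimes n}$. By (14), the matrix with entries $(\Gamma_{ql})^n$ is the identity. So the projection $\Gamma$ is diagonal and invertible, and hence $\Gamma=I$.

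*Step 3: $\tilde\rho$ is symmetric.* One polynomial gives both $R^{-1}$ and $\tilde R^{-1}$, and $\langle\mathbf 1,E_{12}R^tE_{12}\mathbf 1\rangle=Q^{-2}\|\rho^t\|^2$. Therefore (6) implies
$$\|\tilde\rho^{\,t}\|=\|\rho^t\|\qquad\text{for all }t\in\mathbb Z.$$
Recall Schur's inequality: the squared moduli of the eigenvalues of a matrix $M$ sum to at most $\|M\|^2$, with equality if and only if $M$ is normal. An eigenvalue $\eta$ of $\tilde\rho$ on $\mathbf 1^\perp$ thus satisfies
$$|\eta|^{2t}\le(Q-1)\max(\lambda_+^{2t},\lambda_-^{2t})\qquad(t\in\mathbb Z).$$
Letting $t\to\pm\infty$ gives $\lambda_-\le|\eta|\le\lambda_+$. So Lemma 11 applies, and by its first part and (14) we have $\tilde\rho=U\rho U^{-1}$. Now $\tilde\rho$ has the same eigenvalues and the same Frobenius norm as the symmetric matrix $\rho$. It is therefore normal with real eigenvalues, that is, symmetric.

*Step 4: $U$ is a permutation matrix.* By Step 3, $\tilde P_l^*$ is the adjoint of $\tilde P_l$. Hence $W=U'$, and $U$ is orthogonal. By Lemma 11(ii) and (14), the matrix $U\operatorname{diag}(\psi)U'$ is diagonal, so it equals $\Sigma\operatorname{diag}(\psi)\Sigma'$ for a permutation matrix $\Sigma$. Then $\Sigma'U$ commutes with $\operatorname{diag}(\psi)$. It thus consists of orthogonal blocks of size at most two, each of which fixes the constant vector. Every such block is a permutation matrix. Since $\tilde\rho=U\rho U'$, the lemma follows. $\square$

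It remains to check the assumptions of Lemma 12 for $\rho=\rho_+$. By (13), each $\mathcal A_m$ is closed under multiplication by polynomials in $d$. By Lemma 5(iii) and interpolation, these include every $1_g$, and also $\varphi_{g,v}$ whenever $g$ has level two and input $v$. In particular, all $1_g$ belong to $\mathcal A_2$.

We claim that, for $2\le m\le n$,
$$\varphi_{h,v}\in\mathcal A_m\quad\text{whenever }v\in V(h)\text{ is }v_0\text{ or has level at most }m. \tag{15}$$
For $v=v_0$ this follows from (7) and (13). For any other variable $v=v_{i,k,j}$, by (8) and (13) it suffices to treat the equation $g=g_{i,k,j}$. We go through these variables in lexicographic order and show that $\varphi_{g,v}\in\mathcal A_{\max(i,2)}$.

If $i=1$, then $\varphi_{g,v}=\varphi_{g,v_{1,k,j-1}}$, which has been treated before. If $i\ge2$ and $y$ is the input of $g$, then
$$\varphi_{g,v}=\varphi_{g,y}\cdot\varphi_{g,v_{i,k,j-1}},$$
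and the second factor is already known to lie in $\mathcal A_i$. For $i=2$ the first factor is a polynomial in $d$, and for $i\ge3$ it lies in $\mathcal A_{i-1}$. In both cases (13) gives $\varphi_{g,v}\in\mathcal A_i$. This proves (15).

By (15), $\mathcal A_n$ contains a basis of $\mathbb R^Q$. The space $\mathcal A_{n-1}$ contains all $1_g$, and it contains $\varphi_{g,y}$ for every equation $g$ with three variables and input $y$. These functions divide the groups into classes of size at most two, so a generic linear combination of them serves as $\psi$.

Finally, consider any competitor in $\mathcal M(n,Q,T)$, $T\ge2Q^n$, with the same law as $\vartheta$. By Lemma 6 it is a balanced affiliation parameter, and by Lemma 7 its transition matrix satisfies (6). By Lemma 12 it is a relabelling of $\vartheta$. $\square$

### 6.5 Proof of Theorem 2 c.

Write $\rho=\rho_+$. By Lemma 6 we need only consider balanced affiliation competitors $\tilde\rho$. Equality of the moments (5) for $T=3$, over all numbers of nodes, is a system of polynomial equations in the entries of $\tilde\rho$. By Hilbert's basis theorem, finitely many of them imply all the others. So there is $N_0\ge4$ such that equality of the laws on $N_0$ nodes implies equality on any number of nodes.

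The variables $Y$ determine the empirical distribution of the triples $(Z_i^1,Z_i^2,Z_i^3)$, up to a separate permutation of the labels at each time. By the law of large numbers, there are therefore permutations $\sigma_1,\sigma_2,\sigma_3$ with
$$\tilde\rho_{ql}\,\tilde\rho_{lp}=\rho_{\sigma_1q,\sigma_2l}\,\rho_{\sigma_2l,\sigma_3p}\qquad\text{for all }q,l,p.$$
Summing over $p$, and separately over $q$, gives
$$\tilde\rho_{ql}=\rho_{\sigma_1q,\sigma_2l}=\rho_{\sigma_2q,\sigma_3l}.$$
The entries of $\rho$ that exceed $1/2$ are exactly the diagonal ones. Comparing their positions yields $\sigma_2\sigma_1^{-1}=\sigma_3\sigma_2^{-1}$, and by the last display this permutation preserves $\rho$. By Lemma 8 it is the identity. Hence $\sigma_1=\sigma_2$, and $\tilde\rho$ is a relabelling of $\rho$. $\square$
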